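\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{When does a spatiotemporal Rosenblatt limit determine its Gaussian field?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted spatial averages of a Gaussian subordinated spatiotemporal random field
with Hermite rank two converge to Rosenblatt-type processes in time, when the
rescaled covariance tends in $L^2$ to a product of Riesz kernels. This paper asks
whether these limit processes determine the Gaussian scaling limit of the field,
up to one global sign. For families of bounded weights containing the constant
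weight, this happens if and only if the weights and the spatial Riesz operator act
irreducibly. On the sphere and on convex bodies, the averages over a Baire-generic
set and over its complement suffice, while a single average never does. For $n$
spatial modes with a common memory exponent $\alpha\in(0,1/2)$, all of whose
products are observed, there is a phase transition: recovery holds exactly when
$n\geq n_c(\alpha)$, where $8/(1-\alpha)^2\leq n_c(\alpha)<\infty$.
\end{abstract}

\section{Introduction}
Integrals of a function of Hermite rank two of a Gaussian random field have
non-Gaussian limits under sufficiently strong long-range dependence
\cite{Taqqu,DM}. Such Rosenblatt-type limits have been obtained for spatial
domains \cite{LRT}, hypersurfaces \cite{OV}, time-dependent spherical fields
\cite{MRV}, Gneiting covariances \cite{LMNP}, and Hilbert space-valued sequences
\cite{DRZ}. Ruiz-Medina \cite{RM} considers spatiotemporal random fields (STRFs)
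on an expanding sphere or convex set, observed over a growing time interval. On
the sphere, the limit is a centred chi-squared series whose weights are products
of the eigenvalues of a spatial and a temporal Riesz operator.

These results identify the law of the limit. We ask how much information the limit
retains. Formally, it is an integral of the square of a Gaussian field $X$, the
scaling limit of the subordinator. However, $X$ is only a random distribution, its
square needs an infinite renormalization, and there is no pointwise square root.
The global sign of $X$ is certainly lost. The question is whether anything else is.

In the setting of \cite{RM}, we show that nothing else is lost, even if one
observes only a few suitable spatial averages as functions of time.
Theorem~\ref{t1} characterizes the families of bounded weights, containing the
constant weight, for which this holds. In $\R^{d+1}$, the $d+2$ weights
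$1,x_1,\dots,x_{d+1}$ are enough. Thus the limit fluctuations of the area and of
the first moment of an excursion set $\{|Z|>u\}$, $u>0$, determine the whole
space-time field $X$ up to sign. Two generic averages are also enough, and this
number is optimal.

The proof uses infinitely many spatial modes, so we also ask how many are needed.
For $n$ modes with the same memory exponent $\alpha\in(0,1/2)$, the natural
observation is the process version of the Rosenblatt--Wishart matrix of \cite{NZ}.
Theorem~\ref{t2} shows that recovery fails if $n(1-\alpha)^2<8$, which includes
the classical Rosenblatt process. Theorem~\ref{t3} shows that exact recovery
nevertheless holds from some finite $n$ onwards. We do not identify the critical
value.

Reconstruction of a log-correlated field from its real exponential, and of its
gradient from its imaginary exponential, is studied in \cite{BSS,AJ}. For squares,
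the decomposition of the planar free field into clusters with independent signs
\cite{ALS} points towards a large loss of information. The closest earlier result
for Rosenblatt limits is due to Tudor and Viens \cite{TV}: the renormalized
quadratic variation of the Rosenblatt process reproduces the process itself.
Proposition~\ref{cov} is an operator version of their computation, in which the
covariation produces new observables. In Theorem~\ref{t2}, we hide a singular
perturbation at a random time, as in \cite{DaMo}, using a truncated second moment,
as in \cite{Be}. In Theorem~\ref{t3}, the gluing of noisy local signs is a
Peierls argument, in the spirit of group synchronization \cite{AMMSS}.

The paper is organized as follows. Section~\ref{s2} introduces the limit objects
and computes their covariation. Section~\ref{s3} treats spatial averages.
Sections~\ref{s4} and~\ref{s5} deal with few and with many modes, respectively.
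Section~\ref{s6} lists open problems.

\section{Preliminaries}\label{s2}
Fix $\alpha=\alpha_T\in(0,1/2)$ and write
$k\phi(t)=\int|t-s|^{-\alpha}\phi(s)ds$. Let $\E$ be the completion of $L^2[0,1]$
for $\langle\phi,\psi\rangle_\E=\int\phi\,k\psi$, and put $c_\alpha=\|1\|_\E^2$.
For bounded $\phi$, the operator $D_\phi\psi=\phi\,k\psi$ is symmetric and
Hilbert--Schmidt on $\E$, with
\[
\langle D_\phi,D_\psi\rangle=\iint\phi(t)\psi(s)|t-s|^{-2\alpha}dt\,ds .
\]
As an element of $\E\otimes\E$, $D_\phi$ is the measure $\phi(t)\delta_t(ds)dt$,
and $D_\phi D_\psi$ is the function $\phi(t)\psi(s)|t-s|^{-\alpha}$. Inner products
in $\E\otimes\E$ are computed with the kernel $|t-t'|^{-\alpha}|s-s'|^{-\alpha}$.
We identify intervals with their indicators. The mesh $h$ runs through the
negative powers of $2$, and $\sum_{I\subset J}$ is a sum over dyadic intervals of
length $h$. Matrices carry the Hilbert--Schmidt norm, and $\sigma$-fields are
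completed.

Let $\HH$ be a real separable Hilbert space, the space of spatial modes. Let $X$
be an isonormal Gaussian process on $\HH\otimes\E$, with multiple integrals
$\mathbf I_q$. For a symmetric Hilbert--Schmidt operator $A$ on $\HH$, set
\[
R_A(\phi)=\mathbf I_2(A\otimes D_\phi).
\]
For a unit vector $v$, write $X_v=X(v\otimes\cdot)$ and
$\phi X_v=\sum_iX_v(\epsilon_i)D_\phi\epsilon_i\in L^2(\Omega;\E)$, where
$(\epsilon_i)$ is an orthonormal basis of $\E$. If $w\perp v$ is another unit
vector and $v\odot w=(v\otimes w+w\otimes v)/2$, then
\begin{equation}\label{cross}
R_{v\odot w}(\phi)=X_w(\phi X_v).
\end{equation}

\begin{definition}
A family of random variables determines $X$ up to sign if all products
$X(u)X(u')$, $u,u'\in\HH\otimes\E$, are measurable with respect to it.
\end{definition}

\begin{remark}\label{r1}
It suffices that $X_v(\phi)X_v(\psi)$ be measurable for all $v,\phi,\psi$. Indeed,
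polarization then gives $X_v(1)X_w(1)$, which is a.s.\ nonzero, and
\[
X_v(\phi)X_w(\psi)=\frac{[X_v(\phi)X_v(1)]\,[X_w(\psi)X_w(1)]}{X_v(1)X_w(1)} .
\]
\end{remark}

\subsection{Examples}\label{ex}
\subsubsection*{Example 1: manifolds and compact sets}
\textbf{Assumption C0}. The measure $\nu\neq0$ is a finite Borel measure on a
compact set $\mathbb M\subset\R^{d+1}$, $\alpha_S>0$, and
$\iint\|x-y\|^{-2\alpha_S}d\nu(x)d\nu(y)<\infty$.

\medskip
This covers the sphere $\mathbb S_d$ with $\alpha_S<d/2$, convex bodies with
$\alpha_S<(d+1)/2$, and smooth compact submanifolds of dimension larger than
$2\alpha_S$. The measure $\nu$ has no atoms, so $\HH=L^2(\nu)$ has infinite
dimension. The operator $K$ with kernel $\|x-y\|^{-\alpha_S}$ is Hilbert--Schmidt.
It is positive and injective, because the kernel has a strictly positive Fourier
transform. By the Perron--Frobenius theorem, its largest eigenvalue is simple,
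with a unit eigenfunction $e_0>0$. For a bounded real weight $f$, let $M_f$ denote
multiplication by $f$, and put
\[
A_f=K^{1/2}M_fK^{1/2},\qquad S_f(t)=R_{A_f}([0,t]),\quad 0\leq t\leq1 .
\]
On the sphere, $2^{1-\alpha}S_1(1)$ has the cumulants of the limit $S_\infty$ in
\cite[Theorem 1]{RM}.

These processes and $X$ arise jointly as follows. Let $Z$ be a centred stationary
Gaussian STRF with unit variance, and $Z_T(x,t)=Z(T^\gamma x,Tt)$. Suppose that,
for some $a_T\to0$, the covariance of $Z_T$ divided by $a_T$ converges to
$\|x-y\|^{-\alpha_S}|t-s|^{-\alpha}$ in $L^2((\nu\otimes dt)^{\otimes2})$. Then,
jointly in finitely many bounded $f,g,\phi$,
\[
a_T^{-1/2}\!\int g\phi\,Z_T\,d\nu\,dt\to_D X(K^{1/2}g\otimes\phi),\qquad
a_T^{-1}\!\int f\phi\,(Z_T^2-1)\,d\nu\,dt\to_D R_{A_f}(\phi).
\]
Indeed, the $m$th cumulant of a linear combination is continuous in the covariance
for the Hilbert--Schmidt norm, and is bounded by $C^mm!$. By the reduction
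principle \cite{DM,RM}, any centred function of Hermite rank two gives the same
limit as $z^2-1$, up to a nonzero factor. Our theorems concern only the limit
objects.

\subsubsection*{Example 2: finitely many modes}
If $\HH=\R^n$, with basis $(v_i)$, we regard $X=(X_1,\dots,X_n)^\top$ as a vector.
Then $B_t=X([0,t])$ is a multiple of $n$-dimensional fractional Brownian motion
with Hurst index $1-\alpha/2$. The matrix Rosenblatt process is
$Y(J)=(R_{v_i\odot v_j}(J))_{i,j\leq n}$, indexed by the intervals
$J\subset[0,1]$.

\subsection{Quadratic covariation}
\begin{lemma}\label{l1}
Let $G\in L^2([0,1]^2)$, and let $G_I$ be its affine copy on $I\times I$. For every
dyadic interval $J$,
\[
\Big\|h^{-1}\sum_{I\subset J}G_I-\Big(\iint G\Big)D_J\Big\|^2_{\E\otimes\E}
=O(h^{1-2\alpha}).
\]
\end{lemma}
\begin{proof}
The measure $h^{-1}G_I-(\iint G)D_I$ on $I\times I$ has mass zero and total
variation $O(h)$. By scaling, its squared norm is $Ch^{2-2\alpha}$. If $I,I'$ are
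at distance $jh$, $j\geq1$, the mean value theorem bounds the inner product of the
two measures by $Ch^{2-2\alpha}j^{-1-2\alpha}$. Sum over $I$ and $I'$.
\end{proof}

Taking $G=1$, we obtain in Example 2
\begin{equation}\label{Y}
Y(J)=\lim_{h\to0}h^{-1}\sum_{I\subset J}
\big(X(I)X(I)^\top-c_\alpha h^{2-\alpha}\Id\big)\quad\text{a.s.}
\end{equation}

\begin{proposition}\label{cov}
For symmetric Hilbert--Schmidt operators $A,A'$ and dyadic $J$,
\[
h^{\alpha-1}\sum_{I\subset J}\big(R_A(I)R_{A'}(I)-E[R_A(I)R_{A'}(I)]\big)
\longrightarrow2c_\alpha R_{AA'+A'A}(J)\quad\text{in }L^2(\Omega).
\]
\end{proposition}
\begin{proof}
By the product formula, the left side has components in the second and fourth
chaoses only. The first one is
$2\,\mathbf I_2\big((AA'+A'A)\otimes h^{\alpha-1}\sum_ID_I^2\big)$. It has the
stated limit, by Lemma~\ref{l1} with $G=|t-s|^{-\alpha}$. The variance of the other
one is at most
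\[
Ch^{2\alpha-2}\sum_{I,I'}\langle D_I,D_{I'}\rangle^2
\leq Ch^{1-2\alpha}\sum_{1\leq j\leq1/h}j^{-4\alpha}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Recovery on manifolds and compact sets}\label{s3}
\begin{theorem}\label{t1}
Under Assumption C0, let $\mathcal F$ be a family of bounded real weights
containing $1$. The processes $S_f$, $f\in\mathcal F$, determine $X$ up to sign if
and only if $\{0\}$ and $L^2(\nu)$ are the only closed subspaces invariant under
$K$ and all $M_f$, $f\in\mathcal F$.
\end{theorem}
\begin{proof}
Since $K$ is injective, an orthogonal projection commuting with $K$ commutes with
$A_f$ if and only if it commutes with $M_f$. As $A_1=K$, the condition says that
the $A_f$ have no nontrivial common closed invariant subspace.

Suppose that a nontrivial projection $P$ commutes with all $A_f$. Composing $X$
with $(2P-\Id)\otimes\Id$ preserves its law and every $S_f$. It changes the sign of
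$X_v(1)X_w(1)$ when $Pv=v$ and $Pw=0$. Hence this product is not measurable with
respect to the observations.

Conversely, assume the condition. Let $\mathfrak A$ be the set of symmetric
Hilbert--Schmidt operators $A$ such that $R_A(J)$ is measurable with respect to the
observations for all dyadic $J$. It is a closed linear space containing the $A_f$.
By Proposition~\ref{cov}, it is stable under $(A,A')\mapsto AA'+A'A$. Each
eigenprojection of $K$ equals $Kg(K)$ for a continuous function $g$, so it belongs
to $\mathfrak A$ by polynomial approximation. In particular,
$p=e_0\otimes e_0\in\mathfrak A$.

Let $V=\mathfrak Ae_0$. If $v=A'e_0\in V$, then
$N=2v\odot e_0=A'p+pA'\in\mathfrak A$. For $A\in\mathfrak A$,
\[
(AN+NA)e_0=Av+\langle v,e_0\rangle Ae_0+\langle Ae_0,e_0\rangle v
+\langle Ae_0,v\rangle e_0 ,
\]
so $Av\in V$. The closure of $V$ is therefore invariant, and equals $\HH$. Thus
$v\odot e_0\in\mathfrak A$ for every $v\in\HH$. For $v\perp e_0$, we have
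$(2v\odot e_0)^2=v\otimes v+\|v\|^2p$. It follows that $\mathfrak A$ contains all
symmetric Hilbert--Schmidt operators.

Fix a unit vector $v$, an orthonormal sequence $w_j\perp v$, and dyadic step
functions $\phi,\psi$. By \eqref{cross} and the law of large numbers conditionally
on $X_v$,
\[
\frac1m\sum_{j\leq m}R_{v\odot w_j}(\phi)R_{v\odot w_j}(\psi)
\longrightarrow\langle\phi X_v,\psi X_v\rangle_\E\quad\text{a.s.}
\]
Up to an additive constant, the limit is the double integral of
$\phi(t)\psi(s)|t-s|^{-\alpha}$ with respect to $X_v$. These kernels are total in
$L^2([0,1]^2)$, hence in $\E\otimes\E$. So the whole second chaos of $X_v$ is
measurable, and Remark~\ref{r1} applies.
\end{proof}

\begin{corollary}\label{c1}
Under Assumption C0, the following statements hold.
\begin{itemize}
\item[(i)] The processes $S_1,S_{x_1},\dots,S_{x_{d+1}}$ determine $X$ up to sign.
\item[(ii)] The two processes $S_{1_U},S_{1_{\mathbb M\setminus U}}$ determine $X$
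up to sign for a residual family of Borel sets $U$, with respect to the complete
metric $\nu(U\triangle U')$.
\item[(iii)] No single process $S_f$ determines $X$ up to sign.
\item[(iv)] On $\mathbb S_d$ with surface measure, $S_1$ generates the same
$\sigma$-field as all the processes $R_{\Pi_l}$, $l\geq0$, where $\Pi_l$ projects
onto the spherical harmonics of degree $l$.
\end{itemize}
\end{corollary}
\begin{proof}
Either an invariant subspace or its orthogonal complement contains $e_0$. So the
condition of Theorem~\ref{t1} holds as soon as $e_0$ is cyclic. Since $e_0>0$,
polynomials times $e_0$ are dense, which proves (i).

For (ii), take an injective Borel function $f_1:\mathbb M\to[0,1]$. The vectors
$f_1^je_0$, $j\geq0$, are total in $\HH$. Fix an eigenprojection $\Pi$ of $K$, of
rank $r$. We can then choose $j_1,\dots,j_r$ and a finite sum $P$ of
eigenprojections such that
\[
\Phi(f)=\det\big(\Pi(PM_fP)^{j_i}e_0\big)_{i\leq r}
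\]
is nonzero at $f_1$. The function $\Phi$ is a polynomial in finitely many integrals
$\int fg\,d\nu$, $g\in L^1(\nu)$. Hence $\{U:\Phi(1_U)\neq0\}$ is open. To see
that it is dense, fix $U$ and put $f_t=(1-t)1_U+tf_1$. Then $\Phi(f_t)\neq0$ for
small $t>0$. As $\nu$ has no atoms, $f_t$ is a weak-$*$ limit of indicators
$1_{U_m}$. Eventually $\Phi(1_{U_m})\neq0$, and
$\nu(U_m\triangle U)\to\int|f_t-1_U|d\nu\leq t\nu(\mathbb M)$. Finally,
$\Phi(1_U)\neq0$ implies that the invariant subspace generated by $e_0$ contains
the range of $\Pi$. Intersect over the countably many $\Pi$.

For (iii), apply the sign change in the proof of Theorem~\ref{t1} to the projection
onto an eigenvector of $A_f$. For (iv), the Funk--Hecke formula gives
$K=c\sum_l\frac{\Gamma(l+\alpha_S/2)}{\Gamma(l+d-\alpha_S/2)}\Pi_l$. The
coefficients are strictly decreasing, so each $\Pi_l$ is an eigenprojection and
belongs to $\mathfrak A$ for $\mathcal F=\{1\}$.
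\end{proof}

\section{Loss of information for few modes}\label{s4}
From now on we work in Example 2. We use $\|\cdot\|_\E$ also for functions on $\R$.
Its dual norm is $q(u)^{1/2}$, where
\begin{equation}\label{q}
q(u)=c\int|\omega|^{1-\alpha}|\widehat u(\omega)|^2d\omega
=\frac{c'}2\iint|u(t)-u(s)|^2|t-s|^{\alpha-2}dt\,ds .
\end{equation}
Thus $q(k\phi,u)=\int\phi u$. For disjointly supported functions,
$q(u,v)=-c'\iint u(s)v(t)|t-s|^{\alpha-2}ds\,dt$. For vector-valued functions, $q$
is summed over the coordinates. Denote by $\Theta_\tau B$ the path equal to $B_t$
for $t\leq\tau$, and to $2B_\tau-B_t$ for $t>\tau$.

\begin{proposition}\label{flip}
If $\Delta=n(1-\alpha)^2/8<1$, there exist a continuous process $\widetilde B$ on
$[0,1]$ and a random time $\tau\in[1/4,3/4]$ such that $\widetilde B$ and
$\Theta_\tau\widetilde B$ have the same law, and this law is absolutely continuous
with respect to that of $B$.
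\end{proposition}
\begin{proof}
\emph{Step 1: discretization.} For $N$ a power of $2$, let $V_N$ be the space of
step functions of mesh $1/N$ supported in $[-1,2]$. Let $x$ be the standard Gaussian
vector of $(V_N^n,q)$, with density $p$. Each coordinate satisfies
\begin{equation}\label{dom}
E\Big(\int x_i\phi\Big)^2\leq\|\phi\|_\E^2 .
\end{equation}
Hence the laws $P_N$ of $t\mapsto\int_0^tx$ are tight in $C([0,1];\R^n)$.

The $q$-closure $V_\infty$ of $\bigcup V_N$ contains $C_c^\infty(-1,2)$, because
step approximations converge in $L^2$ and their Fourier transforms are uniformly
$O(1/|\omega|)$. Let $\Pi$ be the projection onto $V_\infty$. Write
$X_i(\phi)=\mathcal W_i(k\phi)$, with $\mathcal W_i$ isonormal for $q$. Then $P_N$
converges to the law $P^0$ of the primitive of $X^0(\phi)=\mathcal W(\Pi k\phi)$.

Take $\chi\in C_c^\infty(-1,2)$ equal to $1$ near $[-1/2,3/2]$. For smooth $\phi$
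supported in that interval, $\chi k\phi\in V_\infty$. Therefore $X-X^0$ is given
there by the process $t\mapsto\mathcal W((\Id-\Pi)[(1-\chi)|\cdot-t|^{-\alpha}])$.
It has a smooth version, since $t\mapsto(1-\chi)|\cdot-t|^{-\alpha}$ is smooth in
the $q$-norm. So $X-X^0$ agrees on $[0,1]$ with a random element of $V_\infty^n$
independent of $X^0$. By the Cameron--Martin theorem, $P^0$ is equivalent to the
law of $B$.

\emph{Step 2: a determinant identity.} For a grid point $\tau\in[1/4,3/4]$, let
$p_\tau$ be the density under which the restrictions of $x$ to $[-1,\tau]$ and to
$[\tau,2]$ are independent standard Gaussian vectors of the corresponding subspaces
of $(V_N^n,q)$. Each restriction satisfies \eqref{dom}. Define $p_{\tau\tau'}$ in
the same way, using the three parts $x^-,x^0,x^+$ into which $\tau$ and $\tau'$ cut
$x$. Comparing exponents gives
\begin{equation}\label{id}
\frac{p_\tau p_{\tau'}}p=\Lambda\,e^{w_{\tau\tau'}}p_{\tau\tau'},\qquad
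w_{\tau\tau'}=q(x^-,x^+),\qquad
\Lambda=\Big(\frac{d_{l+m}\,d_{m+l'}}{d_{l+m+l'}\,d_m}\Big)^{n/2}.
\end{equation}
Here $l,m,l'$ are the numbers of cells in the three parts, $d_0=1$, and $d_m$ is
the Gram determinant for $q$ of $m$ consecutive unit intervals. The powers of $N$
cancel.

By \eqref{q}, $d_m$ is the Toeplitz determinant with symbol
$|1-e^{i\vartheta}|^{1-\alpha}b(\vartheta)$, where
\[
b(\vartheta)=C|1-e^{i\vartheta}|^{1+\alpha}
\sum_{j\in\mathbb Z}|\vartheta+2\pi j|^{-1-\alpha}.
\]
We use the Fisher--Hartwig theorem in the following form
\cite[Theorem 1.1 and Remark 1.2]{DIK}. If $\rho>0$, $V$ is real, and
$\sum_j|j|^s|\widehat V_j|<\infty$ for some $s>1$, then the Toeplitz determinants
of $|1-e^{i\vartheta}|^{2\rho}e^{V}$ are asymptotic to
$Ce^{m\widehat V_0}m^{\rho^2}$, with $C>0$. Our $b$ is positive and has the form
$b_1+|1-e^{i\vartheta}|^{1+\alpha}b_2$, with $b_1,b_2$ smooth. Its Fourier
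coefficients are thus $O(|j|^{-2-\alpha})$. By the Wiener--L\'evy theorem,
$V=\log b$ satisfies the hypothesis with $s=1+\alpha/2$. Since $l,l'\geq N$, taking
$\rho=(1-\alpha)/2$ yields
\begin{equation}\label{Lam}
\Lambda\leq Cr^{-\Delta},\qquad r=|\tau-\tau'|+1/N .
\end{equation}

\emph{Step 3: truncation.} Fix $\varepsilon\in(0,1-\Delta)$ and $\delta>0$. We claim
that, for some $\lambda$ independent of $N$ and $\tau$, the event
\[
G_\tau=\{w_{\tau\tau'}\leq\lambda+\varepsilon\log(1/r)\text{ for all }\tau'\}
\]
has $p_\tau$-probability at least $1-\delta$. By symmetry, consider
$\tau'\geq\tau$, so that $x^-=x1_{[-1,\tau]}$. The function
$s\mapsto(t-s)^{\alpha-2}1_{s<0}$ has $\E$-norm $Ct^{\alpha/2-1}$. By independence
and \eqref{dom}, for $0<t_1<t_2$,
\[
E\,q(x^-,x1_{[\tau+t_1,\tau+t_2]})^2
\leq C\iint_{[t_1,t_2]^2}\frac{(tt')^{\alpha/2-1}}{|t-t'|^{\alpha}}dt\,dt'
\leq C\log\frac{t_2}{t_1}.
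\]
The continuous process $w(v)=q(x^-,x1_{[\tau+(2-\tau)e^{-v},2]})$, $v\geq0$, lies in
the second chaos, and $w(0)=0$. By hypercontractivity,
$E|w(v)-w(v')|^4\leq C|v-v'|^2$. Kolmogorov's chaining bound gives
$E\sup_{v\leq2^j}|w(v)|^4\leq C4^j$. A union bound over $j\geq0$ shows that
$\sup_v(w(v)-\varepsilon v)$ is tight, uniformly in $N$ and $\tau$. For
$\tau'>\tau$, we have $w_{\tau\tau'}=w(v)$ with $v\leq\log(4/r)$. Passing from
$\tau'=\tau+1/N$ to $\tau'=\tau$ adds $q(x^-,x1_I)$, for a single cell $I$. Its
variance is at most $nN^2\|1_I\|_\E^2\,q(1_I)\leq C$. This proves the claim.

\emph{Step 4: passage to the limit.} Let $\bar p$ be the average of the $p_\tau$.
By \eqref{id}, \eqref{Lam} and $\Delta+\varepsilon<1$, the integrals
$\int_{G_\tau}p_\tau\,\bar p/p$ are bounded uniformly in $N$ and $\tau$. By Markov's
inequality, $\int_{\{\bar p>C_\delta p\}}\bar p\leq2\delta$ for some $C_\delta$.
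The law $\bar P_N$ of the primitive under $\bar p$ therefore satisfies
\[
\bar P_N(F)\leq C_\delta P_N(F)+2\delta\qquad\text{for all measurable }0\leq F\leq1 .
\]
Choose $\tau$ uniformly, and then $x$ with density $p_\tau$. The joint laws of the
primitive and $\tau$ are tight, and are invariant under the continuous map
$(B,\tau)\mapsto(\Theta_\tau B,\tau)$. Let $(\widetilde B,\tau)$ follow a limit law.
The last inequality passes to the limit for continuous $F$, and extends to Borel
$F$ by regularity. Since $\delta$ is arbitrary, the law of $\widetilde B$ is
absolutely continuous with respect to $P^0$.
\end{proof}

\begin{theorem}\label{t2}
If $0<\alpha<1/2$ and $n(1-\alpha)^2<8$, the $n\times n$ matrix Rosenblatt process
does not determine $X$ up to sign.
\end{theorem}
\begin{proof}
Otherwise $\langle B_{1/4},B_1-B_{3/4}\rangle=F(Y)\neq0$ a.s., for a Borel function
$F$ of the values of $Y$ on dyadic intervals. Almost surely, the limits \eqref{Y}
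exist, and $\max_{|I|=h}\|Y(I)\|\to0$, since
$E\sum_I\|Y(I)\|^2=Ch^{1-2\alpha}$. By Proposition~\ref{flip}, all of this also
holds for $\widetilde B$ and $\Theta_\tau\widetilde B$. By \eqref{Y}, these two
paths have the same $Y(J)$ whenever $\tau$ is not interior to $J$. Additivity and
$\max\|Y(I)\|\to0$ extend the equality to every dyadic $J$. But the scalar product
above has opposite signs for the two paths, a contradiction.
\end{proof}

\section{Recovery for many modes}\label{s5}
\begin{theorem}\label{t3}
For every $\alpha\in(0,1/2)$, there is a finite integer
$n_c(\alpha)\geq8/(1-\alpha)^2$ such that the $n\times n$ matrix Rosenblatt process
determines $X$ up to sign if and only if $n\geq n_c(\alpha)$.
\end{theorem}

By Remark~\ref{r1}, recovery for one value of $n$ implies recovery for all larger
values. In view of Theorem~\ref{t2}, we need only find one such value. Let $X'$ be
a conditionally independent copy of $X$ given $Y$. It has the same law as $X$, and
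the same $Y$. We first show that $X'$ is close to $\pm X$ on most intervals. We
then align these signs, and finally use one more coordinate to make the recovery
exact.

\subsection{Local signs}
A \emph{window} is an interval $W=[ih,(i+2)h]\subset[0,1]$, $i\in\mathbb Z$. Every
dyadic interval is a window. The \emph{children} of $W$ are its left, middle and
right halves. Its \emph{cells} of depth $j\geq0$ are the $2^j$ windows obtained by
$j$ bisections. Let $H_W$ equal $1$ on the left half of $W$ and $-1$ on the right
half. Put
\[
m_W=n^{-1/2}|W|^{\alpha/2-1}X(W),\qquad\xi_W=n^{-1/2}|W|^{\alpha/2-1}X(H_W),
\]
and use primes for the same quantities built from $X'$. The matrix
$\Sigma_{VW}=E\langle\xi_V,\xi_W\rangle$ does not depend on $n$, and has a constant
diagonal $a^2>0$. It is bounded on $\ell^2$. Indeed, for $u=k\psi$, \eqref{q} gives
the Bessel inequality
\[
\sum_W|W|^{\alpha-2}\langle H_W,\psi\rangle_\E^2
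\leq\sum_W|W|^{\alpha-2}\iint_{W\times W}|u(t)-u(s)|^2dt\,ds
\leq Cq(u)=C\|\psi\|_\E^2 .
\]
Fix $W$. For a cell $J$ of depth $i$ and for $j\geq i$, let $Q_{J,j}$ be the sum of
$\xi_V\xi_V^\top-a^2n^{-1}\Id$ over the cells $V\subset J$ of depth $j$. By
\eqref{Y} and Parseval's identity for the Haar basis of $J$, almost surely
\begin{equation}\label{haar}
n^{-1}Y(J)=|J|^{1-\alpha}(m_Jm_J^\top-c_\alpha n^{-1}\Id)
+\sum_{j\geq i}(2^{-j}|W|)^{1-\alpha}Q_{J,j}.
\end{equation}

Put $\theta=(1/2-\alpha)/2$ and $\beta=1/2+\theta$, so that $\beta<1-\alpha$. Call
$W$ \emph{very good} for $X$ if
\begin{itemize}
\item[(a)] $|\langle\xi_V,\xi_{V'}\rangle-\Sigma_{VV'}|\leq1/L$ for all cells
$V,V'$ of depth at most $L$;
\item[(b)] $\|Q_{J,j}\|\leq C_02^{\beta j}$ for all $J$ and $j$;
\item[(c)] $\sum_{V\text{ of depth }j}|\xi_V|^2\leq C_02^{(1+\theta)j}$ for all $j$.
\end{itemize}
Call it \emph{good} if (a) and (b) hold with their right sides doubled. Since
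$E\|Q_{J,j}\|^2=(1+1/n)\sum_{V,V'}\Sigma_{VV'}^2$, we have
$\sum_JE\|Q_{J,j}\|^2\leq C(j+1)2^j$. By Markov's inequality, we can fix
$C_0=C_0(\alpha)\geq1$ so that (b) and (c) hold with probability at least $7/8$,
for every $n$.

\begin{lemma}\label{loc}
There is $L=L(\alpha)$ with the following property. Almost surely, for every window
$W$ that is good for both $X$ and $X'$, there is a sign $\sigma_W$ such that
\[
|\xi'_V-\sigma_W\xi_V|\leq a/4,\qquad|\xi'_V|\geq3a/4,
\]
for $V=W$ and for its three children.
\end{lemma}
\begin{proof}
The argument is deterministic, and uses only \eqref{haar} and goodness. Suppose that
there are counterexamples with $L\to\infty$, in arbitrary dimensions. Rescale $W$ to
$[0,1]$, and let $U=n^{-1/2}X$ and $U'=n^{-1/2}X'$ act on dyadic step functions. By
(a), both maps are asymptotically $\E$-isometric on those of mean zero. In
particular, $|\xi'_V|\to a$. By \eqref{haar} and (b), for each cell $J$,
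\begin{equation}\label{prod}
|m_J-m_J'|\,|m_J+m_J'|\leq\sqrt2\,\|m_Jm_J^\top-m_J'm_J'^\top\|\leq C_J .
\end{equation}

Suppose first that $|U1+\sigma U'1|\to\infty$ along a subsequence, for a sign
$\sigma$. For the four cells $J$ of depth two, $U1_J=\frac14U1+O(1)$, and likewise
for $U'$. Then \eqref{prod} gives $m'_J-\sigma m_J\to0$. Each of the four functions
$H_V$ is a combination of these $1_J$, so we have a contradiction.

Otherwise $U1$ and $U'1$ are bounded. Along a subsequence, all inner products among
the vectors $U\phi$ and $U'\psi$ converge. The limits define a Hilbert space
$\mathbb H$ and two maps into it, still called $U,U'$, whose ranges together are
total. These maps extend boundedly to $L^2[0,1]$, and are $\E$-isometric on
functions of mean zero. Subtract the two versions of \eqref{haar}, and evaluate the
resulting quadratic form at $v=U\phi+U'\psi$. By (b) and $\beta<1-\alpha$, we may
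pass to the limit term by term. Parseval's identity gives
\[
\int_J(U^*v)^2=\int_J(U'^*v)^2\qquad\text{for every cell }J,
\]
where the adjoints take values in $L^2[0,1]$. By polarization,
$U^*v\cdot U^*w=U'^*v\cdot U'^*w$ a.e., simultaneously for $v,w$ in a countable
dense set. Hence there is a measurable $\varsigma:[0,1]\to\{\pm1\}$ with
$U'^*v=\varsigma U^*v$ for all $v$. That is, $U'\phi=U(\varsigma\phi)$.

If $\phi$ and $\psi$ have mean zero and are carried by $\{\varsigma=1\}$ and
$\{\varsigma=-1\}$, respectively, then
\[
\langle\phi,\psi\rangle_\E=\langle U'\phi,U'\psi\rangle
=-\langle U\phi,U\psi\rangle=-\langle\phi,\psi\rangle_\E .
\]
Suppose that both sets have positive measure. Choose density points $t_1\neq t_2$
of the first and $s_1\neq s_2$ of the second, with the two pairs in disjoint closed
intervals. Concentrating $\phi$ and $\psi$ at these points gives
$\sum_{i,j}(-1)^{i+j}|t_i-s_j|^{-\alpha}=0$. This is impossible, because
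$\partial_t\partial_s|t-s|^{-\alpha}<0$ off the diagonal. So $U'=\pm U$ in the
limit, which is again a contradiction.
\end{proof}

Fix this $L$. Call a window \emph{black} if it fails to be good for $X$ or for $X'$.

\begin{lemma}\label{pei}
There are numbers $\varepsilon_n\to0$ such that any $m$ given windows are all black
with probability at most $\varepsilon_n^m$.
\end{lemma}
\begin{proof}
By the law of large numbers applied to (a), for large $n$ each window is very good
with probability at least $3/4$. So the event $\mathcal A$ that at least $m/2$ of
the given windows are very good for $X$ has probability at least $1/2$.

For an array $w=(w_V)$ of vectors, put
$\rho_W(w)=\sum_{j\geq0}2^{-\theta j}\sum_{V\text{ of depth }j}|w_V|^2$, the inner
sum being over the cells of $W$. Then $\sum_W\rho_W(w)\leq C\sum_V|w_V|^2$. Suppose
that $W$ is very good and $\rho_W(w)\leq\eta$. By (c), replacing $\xi$ with $\xi+w$
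changes $Q_{J,j}$ by at most $2\sqrt{C_0\eta}\,2^{\beta j}+\eta2^{\theta j}$. It
changes the inner products in (a) by at most $C_L(\sqrt\eta+\eta)$. Thus $W$ stays
good if $\eta=\eta(\alpha)$ is small.

Since $\Sigma$ is bounded, a Cameron--Martin shift of $\xi$ of norm at most $r$
satisfies $\sum|w_V|^2\leq Cr^2/n$. For $r^2=cnm$, with $c=c(\alpha)$ small, fewer
than $m/2$ windows have $\rho_W(w)>\eta$. Hence some given window is good whenever
$\xi$ is within Cameron--Martin distance $r$ of $\mathcal A$. By Borell's inequality
\cite{Bo}, the complement of the $r$-enlargement of a set of Gaussian measure at
least $1/2$ has measure at most $e^{-r^2/2}$. So no given window is good for $X$
with probability at most $e^{-cnm/2}$. If $m$ windows are black, at least half of
them fail for the same copy. We can therefore take $\varepsilon_n=4e^{-cn/4}$ for
large $n$.
\end{proof}

\subsection{A global sign}
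Let $b_I=\xi_I'/|\xi_I'|$ and $\mu_h=\sum_{I\subset[0,1]}\langle b_I,\xi_I\rangle1_I$.
These functions are bounded in $L^2(\Omega\times[0,1])$.

\begin{lemma}\label{glob}
For $n$ large enough, there are a weak limit point $\mu$ of $(\mu_h)$ and a random
sign $\sigma$, both measurable with respect to $(X,X')$, such that
$a/4\leq\sigma\mu\leq(1+a^2)/2$ a.e.\ on $\Omega\times[0,1]$.
\end{lemma}
\begin{proof}
Join each window to its children, and to the windows of the same length that share
a half with it. This gives a planar graph with one end, degrees at most $7$, and
triangular bounded faces. If two adjacent windows are not black, one is a child of
the other or they have a common child. By Lemma~\ref{loc}, they have the same sign.
By Lemma~\ref{pei}, for large $n$ all connected black sets are a.s.\ finite.

Call $W$ \emph{trapped} if a finite connected black set meets every infinite
self-avoiding path starting at $W$. In particular, black windows are trapped. Two
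untrapped windows are joined by a path without black vertices. Otherwise, a minimal
black set would separate them. A minimal separating set is connected when triangles
generate the cycle space (see \cite{Ti}). It would thus be finite, and would trap
one of the two windows, since there is only one end. So all untrapped windows have
a common sign $\sigma$.

A connected set of $m$ windows trapping $W$ meets both the leftmost and the
rightmost line of descendants of $W$. Its union therefore covers $W$, and it has a
member of length at least $|W|/m$. All its members then have length at least
$4^{-m}|W|$, so it contains one of the first $2m+1$ windows of the leftmost line.
By the degree bound, there are at most $C^m$ such sets. Put
$\delta=\sum_{m\geq1}(C\varepsilon_n)^m$, which tends to $0$ as $n\to\infty$.

Let $\chi_h(t)$ be the indicator that the dyadic interval of length $h$ containing
$t$ is trapped. Fix distinct $t_1,\dots,t_r$ and an integer $M$. For small $h$,
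trapping sets of size at most $M$ belonging to different $t_i$ are disjoint. By
Lemma~\ref{pei},
\[
\limsup_{h\to0}E\prod_{i\leq r}\chi_h(t_i)\leq\delta^r+r\sum_{m>M}(C\varepsilon_n)^m .
\]
Let $M\to\infty$, and pass to a subsequence along which $\chi_h\to\chi$ and
$\mu_h\to\mu$ weakly. Integration in the $t_i$ and weak lower semicontinuity give
$\|\int_J\chi\|_{L^r(\Omega)}\leq\delta|J|$ for every interval $J$. Letting
$r\to\infty$, we get $\chi\leq\delta$ a.e.

The functions $\zeta_h=\sum_I|\xi_I|^21_I$ converge weakly to $a^2$. Indeed, they
are bounded in $L^2$, and $\mathrm{Var}\int_J\zeta_h=O(h)$ by the boundedness of
$\Sigma$. On an untrapped $I$, Lemma~\ref{loc} gives
$\sigma\langle b_I,\xi_I\rangle\geq a/2$. Hence
\[
\frac a2(1-\chi_h)-\frac12\big(\delta^{1/2}\zeta_h+\delta^{-1/2}\chi_h\big)
\leq\sigma\mu_h\leq\frac{1+\zeta_h}2 .
\]
Take weak limits, and choose $n$ so large that
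$a\delta/2+\delta^{1/2}(1+a^2)/2\leq a/4$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
Fix $n$ as in Lemma~\ref{glob}. Add a coordinate $X_*$, independent of $(X,X')$.
Let $\widehat Y$ be the $(n+1)\times(n+1)$ matrix process of $(X,X_*)$, and let
$\mathcal G$ be generated by $\widehat Y$ and $X'$. For dyadic $J$, put
\[
g_h=n^{-1/2}h^{\alpha/2}\sum_{I\subset J}\sum_{i\leq n}b_{I,i}\,H_IX_i
\ \in L^2(\Omega;\E).
\]
By \eqref{cross}, $X_*(g_h)$ is $\mathcal G$-measurable.

We claim that $g_h\to\mu1_J$ weakly, along the subsequence defining $\mu$. If $I$
and $I'$ are at distance $jh$, then
\[
E|\langle H_IX_i,H_{I'}X_l\rangle_\E|\leq Ch^{2-2\alpha}(1+j)^{-\alpha}.
\]
For $j=0$, this is the Cauchy--Schwarz inequality. For $j\geq1$, the inner product
is a double integral with kernel bounded by $(jh)^{-\alpha}1_{I\times I'}$, plus a
constant of size at most $h^2(jh)^{-2\alpha}$. As $|b_I|=1$, summation gives
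$E\|g_h\|_\E^2\leq C$. Next, let $\psi\in C_c^\infty(0,1)$, so that $u=k\psi$ is
Lipschitz. We have $\langle H_IX_i,\psi\rangle_\E=X_i(H_Iu)$. Replacing $u$ with its
mean on each $I$ yields
\[
\langle g_h,\psi\rangle_\E=\int_J\mu_hu+O(h)\quad\text{in }L^2(\Omega).
\]
Such $\psi$ are dense in $\E$, so the claim follows. The map $g\mapsto X_*(g)$ is an
isometry on the $(X,X')$-measurable elements of $L^2(\Omega;\E)$, and
$L^2(\mathcal G)$ is weakly closed. Therefore $X_*(\mu1_J)$ is
$\mathcal G$-measurable for every dyadic $J$.

To remove the factor $|\mu|$, we use
\[
h^{\alpha-1}\sum_{I\subset J}X_*(\mu1_I)^2\longrightarrow c_\alpha\int_J\mu^2
\quad\text{in }L^2(\Omega).
\]
To verify this, condition on $\mu$, which is bounded. The variance is
$O(h^{2\alpha})$, and the mean is $h^{\alpha-1}\sum_I\|\mu1_I\|_\E^2$. These
quadratic forms in $\mu$ are uniformly bounded on $L^2[0,1]$, and eventually equal
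$c_\alpha\int_J\mu^2$ on each dyadic step function. This proves the convergence.
Thus every $\int_I\mu^2$ is $\mathcal G$-measurable, and so is
\[
\sum_{I\subset J}\Big(h^{-1}\int_I\mu^2\Big)^{-1/2}X_*(\mu1_I).
\]
By Lemma~\ref{glob} and Lebesgue's differentiation theorem, this sum converges in
$L^2(\Omega)$ to $\sigma X_*(J)$. Hence all products $X_*(\phi)X_*(\psi)$ are
$\mathcal G$-measurable.

Finally, $X'$ is conditionally independent of $(X,X_*)$ given $Y$, and therefore
also given $\widehat Y$. So these products equal their conditional expectations
given $\widehat Y$ alone. By orthogonal invariance, the same is true for the
component of $(X,X_*)$ along any unit vector of $\R^{n+1}$. Remark~\ref{r1} gives
recovery for $n+1$ modes. \qed

\section{Final Comments}\label{s6}
With a product Riesz covariance, the passage to a second chaos limit can destroy
much or almost nothing, depending on the spatial structure. For at most eight modes,
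local sign information is lost for every $\alpha\in(0,1/2)$. For sufficiently many
modes, and for the sphere and the convex bodies of \cite{RM} with suitable weights,
only the global sign is lost.

The value of $n_c(\alpha)$ remains open. Our upper bound is not explicit, because
Lemma~\ref{loc} is proved by compactness, and we do not claim that the lower bound
$8/(1-\alpha)^2$ is sharp. It would also be useful to have an explicit set $U$ in
Corollary~\ref{c1}(ii), and rates for the reconstruction from observations over a
finite horizon $T$.

\end{document}
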